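\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\D}{\mathfrak D}
\newcommand{\M}{\mathcal M}
\newcommand{\eb}{\bar\epsilon}
\newcommand{\Supp}{\operatorname{Supp}}
\newcommand{\para}[1]{\smallskip\noindent\textbf{#1}~}

\title{Guarding Multiple Secrets, Revisited:\\ A Short Proof of a Corrected Privacy-Distortion Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A data holder who shares a distribution must distort it in order to hide its summary statistics. The main theorem of Wang, Wei, Ghassemi, Krea\v{c}i\'{c} and Potluru (2024) is a lower bound on this distortion when no attacker may guess any of $d$ secrets with probability above $T$. \emph{That theorem is false as stated, so it cannot be proved at full strength.} A prior on four bivariate Gaussians refutes it, and no change of its absolute constant makes it true. We prove it under the original hypotheses with the bound multiplied by $(1-T)/(2e)$. The proof uses one randomized attacker and one application of the AM--GM inequality. When the released parameter lies in the support of the prior, the factor improves to $(1-T)/e$, which is optimal as $T\to0$. We also give a short proof of the original bound, correctly rounded, under a hypothesis that the original argument uses implicitly.
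\end{abstract}

\section{Introduction}

Shared data can reveal aggregate quantities, such as means or quantiles, that its owner regards as confidential. Summary statistic privacy measures this risk by the probability that an attacker estimates such a quantity to a given tolerance. The basic question is how much distortion is needed to keep that probability below a budget $T$.

Lin et al.~\cite{lin} gave a lower bound for one secret. Wang et al.~\cite{wang} considered $d$ secrets with tolerances $\epsilon_1,\dots,\epsilon_d$, where the attacker wins by guessing at least one. Put
\[
K=\frac1{1-(1-T)^{1/d}},\qquad \eb=\Big(\prod_{i=1}^d\epsilon_i\Big)^{1/d}.
\]
Their main theorem \cite[Thm.~4.1]{wang} asserts that every mechanism meeting the budget has distortion
\begin{equation}
\Delta>2\gamma\,\lceil K-1\rceil\,\eb, \tag{W}\label{eq:W}
\end{equation}
where $\gamma$, defined in \S\ref{sec:form}, converts differences of secrets into distances between distributions. Their argument sums over a grid of attackers, expands by inclusion--exclusion, and estimates elementary symmetric polynomials.

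Inequality \eqref{eq:W} already fails for $d=2$. This paper therefore gives simple proofs of corrected statements, together with examples showing that the corrections are needed.

\subsection{Main contributions}

\para{A Short Proof of a General Bound (\S\ref{sec:general})}
With the hypotheses and the $\gamma$ of \cite{wang}, we prove $\Delta\ge\frac{1-T}{e}\gamma K\eb$. For budgets bounded away from $1$, this is \eqref{eq:W} up to a factor independent of $d$.

\para{The Original Constant (\S\ref{sec:alt})}
We locate two invalid steps in the proof of \eqref{eq:W}. Supplying the missing hypothesis and correcting the rounding gives a bound with the original leading constant. Its proof takes a few lines and avoids inclusion--exclusion.

\para{Counterexamples and Sharpness (\S\ref{sec:case})}
We refute \eqref{eq:W} for Gaussian data under the Wasserstein-2 distance, which is the setting studied in \cite{wang}. We show that a correction factor depending only on $T$ cannot stay bounded away from $0$, and cannot exceed $1/e$ in the limit $T\to0$.

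\section{Related Work}

Table~\ref{tab} compares the bounds. All proofs below are self-contained.

\para{Summary Statistic Privacy}
The model is due to \cite{lin,wang}, and so is the use of the triangle inequality in \eqref{eq:tri}. Covering the range of a secret by intervals of length $2\epsilon$ comes from \cite{lin}, and taking products of these covers comes from \cite{wang}. Theorem~\ref{thm:corner} keeps that attack and shortens its analysis, using the textbook AM--GM proof of Mahler's inequality. Theorem~\ref{thm:main} uses a different attack, although its first step, drawing a reference point from the posterior, is a standard device. We know of no earlier correction of \eqref{eq:W} and of no other argument for it.

\para{Leakage-Based Methods}
Statistic maximal leakage \cite{sml} is a later, prior-independent measure for a known secret. It is a different metric from the one in \eqref{eq:W}.

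\para{Finite Geometry}
Proposition~\ref{prop:unbounded} modifies the truncated projective plane, a standard example in work on Ryser's conjecture; see \cite{abps}. It uses an elementary count of the directions determined by a planar set. That subject goes back to R\'edei; see \cite{dona} for bounds of this kind.

\begin{table}[t]
\centering
\caption{Lower bounds on $\Delta/(\gamma\eb)$.}\label{tab}
\smallskip
\begin{tabular}{llll}
\toprule
 & scope & bound & remark\\
\midrule
\cite{lin} & $d=1$ & $2\lceil K-1\rceil$ & valid\\
\cite{wang} & all mechanisms & $2\lceil K-1\rceil$ & false\\
Thm.~\ref{thm:main} & all mechanisms & $(1-T)K/e$ & within a factor $2$ as $T\to0$\\
Thm.~\ref{thm:main} & release in the prior's support & $2(1-T)K/e$ & sharp as $T\to0$\\
Thm.~\ref{thm:corner} & corner condition & $2(K-1)$ & \eqref{eq:W} without the ceiling\\
\bottomrule
\end{tabular}
\end{table}

\section{Problem Formulation}\label{sec:form}

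We use the model of \cite{wang} with lighter notation. All maps are assumed measurable.

\para{Data and Secrets}
The data distribution is specified by a parameter $\theta$ in a Euclidean space, drawn from a prior with support $S$. The secrets are real functions $g_1,\dots,g_d$ of the parameter, with tolerances $\epsilon_i>0$.

\para{Mechanism and Threat Model}
A mechanism releases a parameter $\theta'\sim\M(\theta)$. An attacker is any function $\hat g=(\hat g_1,\dots,\hat g_d)$ of $\theta'$. As in \cite{lin,wang}, it may be randomized. Randomization does not raise the best success probability, since one can fix the best random seed.

\subsection{Metrics for Multiple Secrets}

Call $\theta_1\in S$ \emph{consistent} with $\theta'$ if $\theta'\in\Supp\M(\theta_1)$. Almost surely, the true parameter is consistent with the release. Let $\D(\theta_1,\theta_2)$ be the Wasserstein-2 distance between the corresponding data distributions; in \S\ref{sec:general} and \S\ref{sec:alt} any metric will do. The \emph{union privacy} and the \emph{distortion} are
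\[
\Pi=\sup_{\hat g}\,\mathbb P\big(|\hat g_i(\theta')-g_i(\theta)|\le\epsilon_i\text{ for some }i\big),
\qquad
\Delta=\sup\{\D(\theta_1,\theta'):\theta_1\text{ is consistent with }\theta'\}.
\]
The conversion parameter, written $\gamma^{\text{union}}$ in \cite{wang}, is given by
\[
R(\theta_1,\theta_2)=\prod_{i=1}^d|g_i(\theta_1)-g_i(\theta_2)|^{1/d},
\qquad
\gamma=\inf_{\theta_1,\theta_2\in S:\ R(\theta_1,\theta_2)>0}\ \frac{\D(\theta_1,\theta_2)}{2R(\theta_1,\theta_2)}.
\]
Throughout, $0<T<1$. If $\Pi\le T$ then $\gamma<\infty$: otherwise $R$ vanishes on $S\times S$, and guessing the secrets of any fixed point of $S$ always succeeds. By the triangle inequality,
\begin{equation}\label{eq:tri}
\gamma R(\theta_1,\theta_2)\le\tfrac12\D(\theta_1,\theta_2)\le\Delta
\qquad\text{if $\theta_1,\theta_2$ are consistent with the same release.}
\end{equation}

\section{General Lower Bound on Privacy-Distortion Tradeoffs}\label{sec:general}

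\begin{theorem}[Corrected privacy-distortion tradeoff]\label{thm:main}
For every prior, every choice of secrets and tolerances, and every mechanism with $\Pi\le T$,
\[
\Delta\ \ge\ \frac{1-T}{e}\,\gamma K\eb .
\]
If $\theta'\in S$ almost surely, the right-hand side can be doubled.
\end{theorem}

(Proof in App.~\ref{app:main}.) Since $K>\lceil K-1\rceil$, for $\gamma>0$ this gives the strict inequality \eqref{eq:W} with its right-hand side multiplied by $(1-T)/(2e)$, or by $(1-T)/e$ in the second case.

\para{Proof Sketch}
The attacker picks a parameter $\theta_0$ consistent with the release and adds independent noise to its secrets. By \eqref{eq:tri}, small distortion bounds the \emph{product} of the errors $|g_i(\theta)-g_i(\theta_0)|$. We therefore give the noise a \emph{logarithmic} density, so that the \emph{sum} of the $d$ success probabilities is bounded below in terms of that product. An atom at zero handles the case where some error is already within tolerance.

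\section{An Alternative Bound with the Original Constant}\label{sec:alt}

The argument in \cite[App.~B.1]{wang} bounds from below the product of the ranges of the secrets given a release. It then makes two invalid steps.
\begin{enumerate}
\item It moves a $d$-th root inside a ceiling. In general $\lceil x\rceil^{1/d}$ can be smaller than $\lceil x^{1/d}\rceil$.
\item It applies the definition of $\gamma$ as if one pair of parameters attained all $d$ ranges at once. Different ranges may require different pairs.
\end{enumerate}
We turn the second step into a hypothesis. Let $w_i(\theta')$ be the length of the smallest closed interval carrying the posterior law of $g_i(\theta)$ given $\theta'$. The \emph{corner condition} holds if, for almost every $\theta'$, these lengths are finite and
\[
\sup\{R(\theta_1,\theta_2):\theta_1,\theta_2\text{ consistent with }\theta'\}\ \ge\ \prod_i w_i(\theta')^{1/d}.
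\]
For example, it holds when the secret vectors consistent with each release form a bounded axis-parallel box.

\begin{theorem}[Tradeoff under the corner condition]\label{thm:corner}
Let $\gamma>0$ and $\Pi\le T$.
\begin{enumerate}
\item[(a)] Under the corner condition,
\[
\Delta>2\gamma\,\big\lceil(1-T)\lceil K^d\rceil\big\rceil^{1/d}\,\eb\ \ge\ 2\gamma(K-1)\eb .
\]
\item[(b)] If $g_1=\dots=g_d$ and $\epsilon_1=\dots=\epsilon_d$, then \eqref{eq:W} holds as stated.
\end{enumerate}
\end{theorem}

(Proof in App.~\ref{app:corner}.) Part (a) gives \eqref{eq:W} exactly when $K$ is an integer. Part (b) covers the single-secret bound of \cite{lin} and the multi-shot attacks of \cite{wang}.

\section{A Case Study: Multivariate Gaussian}\label{sec:case}

We begin with the counterexamples.

\begin{proposition}[Failure of the original bound]\label{prop:counter}
Let the data be $\mathcal N(\theta,I_2)$, and let the secrets be the two coordinates of $\theta$. In each of the following instances, $\Pi\le T$ and \eqref{eq:W} fails.
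\begin{enumerate}
\item[(a)] The prior is uniform on $P=\{(3,1),(-1,3),(-3,-1),(1,-3)\}$, the release is $0$, $\epsilon_1=\epsilon_2=0.95$ and $T=1/2$. Here even $\Delta<2\gamma(K-1)\eb$.
\item[(b)] The prior is uniform on $[0,200]^2$, the release is $\theta$ plus an independent uniform element of $P$, $\epsilon_1=\epsilon_2=0.95$ and $T=0.54$.
\item[(c)] The prior is uniform on $\{-1,1\}\times\{-1,0,1\}$, the release is $0$, $(\epsilon_1,\epsilon_2)=(t,t/2)$ with $1/\sqrt2<t<1$, and $T=2/3$. Here the corner condition holds, and the first bound in Theorem~\ref{thm:corner}(a) is tight as $t\to1$.
\end{enumerate}
\end{proposition}

(Proof in App.~\ref{app:counter}.) Instances (a) and (c) show that correcting only one of the two steps in \S\ref{sec:alt} is not enough. Instance (b) uses a uniform prior on a box, as in the mechanism analysis of \cite{wang}. All three also refute the Gaussian bound $\Delta>\sqrt d\,\lceil K-1\rceil\eb$ of \cite[Prop.~6.1]{wang}, which can be replaced as follows.

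\begin{proposition}\label{prop:gauss}
Suppose the original and released distributions are multivariate Gaussian, and the secrets are $d$ distinct quantities among the coordinate means and standard deviations. If $\Pi\le T$, then $\Delta\ge\frac{1-T}{e}\sqrt d\,K\eb$.
\end{proposition}

(Proof in App.~\ref{app:gauss}.) The last two results limit how far Theorem~\ref{thm:main} can be improved. Both use Gaussian data with identity covariance and secrets that are linear in the mean.

\begin{proposition}[Sharpness for small budgets]\label{prop:sharp}
For every $c>2/e$ and every sufficiently small $T$, there is an instance with $\Pi\le T$, $\theta'\in S$ and $\Delta<c\,\gamma K\eb$.
\end{proposition}

\begin{proposition}[No absolute constant suffices]\label{prop:unbounded}
For every $c>0$, there are a budget $T<1$ and an instance with $\Pi\le T$ and $\Delta<c\,\gamma(K-1)\eb$.
\end{proposition}

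(Proofs in Apps.~\ref{app:sharp} and~\ref{app:unbounded}.)

\section{Conclusion and Future Work}

The bound \eqref{eq:W} is false, but for budgets bounded away from $1$ it holds up to a constant factor, by the analysis of a single attacker. Two questions remain open here. For unrestricted releases, the best coefficient of $\gamma K\eb$ as $T\to0$ lies between $1/e$ and $2/e$. As $T\to1$ some loss is unavoidable, but we have not shown that it must be as large as the factor $1-T$. The intersection and group bounds of \cite{wang} use the same passage from ranges to a single pair and should also be re-examined.

\appendix
\section{Proofs of the Lower Bounds}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{lemma}\label{lem}
Let $\Pi\le T$. Suppose that from $\theta'$ one can produce, possibly at random, a parameter $\theta_0$ with $R(\theta,\theta_0)\le r$ almost surely, where $r>0$. Then $r\ge(1-T)K\eb/e$.
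\end{lemma}

\begin{proof}
Fix $0<\rho<1-T$ and put $L=er/\eb$. The function
\[
f(z)=\frac1{2L}\max\Big\{\ln\frac L{|z|},\,0\Big\}
\]
is an even probability density, convex on $(0,\infty)$. The attacker guesses $g_i(\theta_0)+\epsilon_iZ_i$, where each $Z_i$ is independently drawn from $f$ with probability $\rho$ and is $0$ otherwise.

Given $(\theta,\theta_0)$, put $u_i=|g_i(\theta)-g_i(\theta_0)|/\epsilon_i$. The $d$ guesses succeed independently, with probabilities $p_i=\mathbb P(|Z_i-u_i|\le1)$. Since $\Pi\le T$, we can fix an outcome $(\theta,\theta_0)$ with
\[
R(\theta,\theta_0)\le r\qquad\text{and}\qquad\prod_i(1-p_i)\ge1-T .
\]
Every $u_i$ exceeds $1$, for otherwise $1-p_i\le\rho<1-T$. So convexity gives
\[
p_i=\rho\int_{u_i-1}^{u_i+1}f\ \ge\ 2\rho f(u_i)\ \ge\ \frac\rho L\ln\frac L{u_i}.
\]
By AM--GM,
\[
\frac1K\ \ge\ 1-\prod_i(1-p_i)^{1/d}\ \ge\ \frac1d\sum_ip_i\ \ge\ \frac\rho L\ln\frac{L\eb}{R(\theta,\theta_0)}\ \ge\ \frac\rho L .
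\]
Thus $er/\eb\ge\rho K$. Let $\rho\to1-T$.
\end{proof}

To prove the theorem, we may assume $\gamma>0$ and $\Delta<\infty$. Draw $\theta_0$ from the posterior given $\theta'$. Almost surely both $\theta$ and $\theta_0$ are consistent with $\theta'$, so by \eqref{eq:tri} the lemma applies to every $r>\Delta/\gamma$. If $\theta'\in S$ almost surely, take $\theta_0=\theta'$ instead. Then $2\gamma R(\theta,\theta')\le\D(\theta,\theta')\le\Delta$, and the lemma applies to every $r>\Delta/(2\gamma)$. \qed

\subsection{Proof of Theorem~\ref{thm:corner}}\label{app:corner}

(a) Given $\theta'$, cover the posterior range of $g_i$ by $N_i=\max\{1,\lceil w_i/(2\epsilon_i)\rceil\}$ closed intervals of length $2\epsilon_i$. Independently for each $i$, guess the midpoint of a uniformly chosen interval. All guesses fail with conditional probability at most $\prod_i(1-1/N_i)$. Hence we can fix a release at which the corner condition holds and
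\[
\prod_i(1-1/N_i)\ge1-T.
\]
In particular $N_i\ge2$, so $w_i>2\epsilon_i(N_i-1)$. Applying AM--GM twice,
\[
\prod_iN_i^{-1/d}\ \le\ \frac1d\sum_i\frac1{N_i}\ \le\ 1-\prod_i(1-1/N_i)^{1/d}\ \le\ \frac1K .
\]
So the integer $\prod_iN_i$ is at least $\lceil K^d\rceil$. The integer $\prod_i(N_i-1)\ge(1-T)\prod_iN_i$ is then at least $\lceil(1-T)\lceil K^d\rceil\rceil$. The corner condition and \eqref{eq:tri} give
\begin{equation}\label{eq:N}
\Delta\ \ge\ \gamma\prod_iw_i^{1/d}\ >\ 2\gamma\eb\prod_i(N_i-1)^{1/d}.
\end{equation}
This proves the first inequality. The second follows from $(1-T)^{1/d}K=K-1$.

(b) We may assume $\Delta<\infty$. Now $R(\theta_1,\theta_2)=|g_1(\theta_1)-g_1(\theta_2)|$, and the posterior is carried by consistent parameters. So the corner condition holds, with finite ranges by \eqref{eq:tri}. The $N_i$ above are all equal, hence each is at least $\lceil K\rceil$, and \eqref{eq:N} gives \eqref{eq:W}. \qed

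\section{Proofs for the Case Study}

For the family $\mathcal N(\theta,I)$ we have $\D(\theta_1,\theta_2)=\|\theta_1-\theta_2\|_2$: translation gives the upper bound and Jensen's inequality the lower bound. In bounding $\Pi$ it suffices to consider deterministic attackers.

\subsection{Proof of Proposition~\ref{prop:counter}}\label{app:counter}

In all three instances $2\gamma\ge\sqrt2$, because $x^2+y^2\ge2|xy|$.

(a) On $P$, each coordinate takes each of the values $-3,-1,1,3$ once. An interval of length $1.9$ contains at most one of them, so a pair of guesses succeeds on at most two points of $P$. Thus $\Pi\le1/2$. We have $K=2+\sqrt2$ and
\[
\Delta=\sqrt{10}<3.17<3.24<0.95\,(2+\sqrt2)\le2\gamma(K-1)\eb .
\]

(b) The release lies in a square of side $206$. For each $z\in P$, the joint density of releasing $\theta'$ and using noise $z$ is at most $1/(4\cdot200^2)$. As in (a), the guess at $\theta'$ succeeds on at most two of the four points $\theta'-z$. Hence
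\[
\Pi\le\frac{2\cdot206^2}{4\cdot200^2}<0.54 .
\]
Since $T<5/9$, we have $K>3$. So \eqref{eq:W} would give $\Delta>3\sqrt2\cdot0.95>4$, whereas $\Delta=\sqrt{10}$.

(c) Each guess matches at most one value of its coordinate, so $\Pi=1-\frac12\cdot\frac23=\frac23$. The pair $\pm(1,1)$ shows that the corner condition holds and that $2\gamma=\sqrt2$. Thus $2\gamma\eb=t$ and $\Delta=\sqrt2$. Also $K=(3+\sqrt3)/2$, so $\lceil K-1\rceil=2$ and $\lceil K^2\rceil=6$. Inequality \eqref{eq:W} reads $\sqrt2>2t$, which is false. The first bound of Theorem~\ref{thm:corner}(a) reads $\sqrt2>\sqrt2\,t$. \qed

\subsection{Proof of Proposition~\ref{prop:gauss}}\label{app:gauss}

If $X,Y$ have means $\mu,\mu'$ and standard deviations $\sigma,\sigma'$, then Cauchy--Schwarz gives $\mathbb E(X-Y)^2\ge(\mu-\mu')^2+(\sigma-\sigma')^2$ under any coupling. Summing over coordinates and applying AM--GM,
\[
\D(\theta,\theta')^2\ \ge\ \sum_i\big(g_i(\theta)-g_i(\theta')\big)^2\ \ge\ d\,R(\theta,\theta')^2 .
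\]
Apply Lemma~\ref{lem} with $\theta_0=\theta'$ and any $r>\Delta/\sqrt d$. \qed

\subsection{Proof of Proposition~\ref{prop:sharp}}\label{app:sharp}

Fix $\beta$ with $1/e<\beta<c/2$. Let $T$ be small enough that $2\beta<cT/\ln\frac1{1-T}$. We let $d\to\infty$ and put $k=\lceil d/(2T)\rceil$.

The prior on the mean is uniform on $S=\{0,\mathbf e_1,\dots,\mathbf e_{2k}\}\subset\mathbb R^{2k}$, where the $\mathbf e_v$ are the standard basis vectors. The release is $0$, so $\Delta=1$. Each $g_i$ is linear, and its values on the basis are an independent uniformly random ordering of $\{\pm1/k,\pm2/k,\dots,\pm1\}$. All tolerances are $1/(2k+1)$. Each guess then matches at most one point of $S$, so $\Pi\le d/(2k+1)\le T$. Moreover $K\eb\to T/\ln\frac1{1-T}$.

Choose $s\in(0,2]$ with $(1+s)^{-1/s}<\beta$. For $v\ne v'$, Riemann sums give
\[
\mathbb E|g_i(\mathbf e_v)|^s\to\frac1{1+s},\qquad
\mathbb E\Big|\frac{g_i(\mathbf e_v)-g_i(\mathbf e_{v'})}{\sqrt2}\Big|^s\to\frac{2^{s/2}}{(1+s)(1+s/2)}\le\frac1{1+s}.
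\]
So there is $\lambda<1$ such that both moments are at most $\lambda\beta^s$ for large $d$. For distinct $x,y\in S$, independence over $i$ and Markov's inequality applied to $(R/\D)^{sd}$ give
\[
\mathbb P\big(R(x,y)>\beta\,\D(x,y)\big)\le\lambda^d .
\]
There are $O(d^2)$ pairs. Hence, for large $d$, some choice of secrets has $\gamma\ge1/(2\beta)$, and then $\Delta\le2\beta\gamma<c\,\gamma K\eb$. \qed

\subsection{Proof of Proposition~\ref{prop:unbounded}}\label{app:unbounded}

\para{Construction}
Let $n$ be large and let $F$ be the field with $q=2^n$ elements. Identify its additive group with $\{0,1\}^n$, and let $h$ be the all-ones vector. Choose a bijection $\phi:F\to\{1,\dots,q\}$ that numbers $x$ and $x+h$ consecutively for every $x$. On the set
\[
V=\{(a,b,x)\in F^3: x\in\{b,b+h\}\},\qquad|V|=2q^2,
\]
define $d=q+n$ integer-valued secrets, each with tolerance $1/3$:
\[
\phi(am+b)\quad(m\in F),\qquad\qquad2\phi(a)+x_j\quad(1\le j\le n).
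\]
Identify $V$ with the standard basis of $\mathbb R^V$ and extend the secrets linearly. The prior on the mean is uniform on this basis and the release is $0$, so $\Delta=1$.

\para{The Conversion Parameter}
Suppose $(a,b,x)$ and $(a',b',x')$ differ in every secret. The first $q$ secrets force $a=a'$ and $b\ne b'$. The last $n$ then force $x'=x+h$, so $b'=b+h$. Such pairs exist, and in them every secret differs by exactly $1$. Hence $\gamma=1/\sqrt2$.

\para{Every Attack Misses a Point}
A guess matches at most one integer. We may therefore assume that the attacker names a value $y_m\in F$ for each $am+b$, and a value $(a_j,z_j)\in F\times\{0,1\}$ for each $(a,x_j)$. Consider the $q$ points $(m,y_m)\in F^2$.

Suppose they are collinear, say $y_m=am+b_0$ for all $m$. Take $x=z+h$ and $b\in\{x,x+h\}\setminus\{b_0\}$. Then all guesses fail on $(a,b,x)$.

Otherwise, let $k$ be the number of slopes determined by pairs of these points. A line contains at most $k$ of the points, since one of the points off the line is joined to them by distinct slopes. Counting along the lines through one point gives $2^n\le1+k(k-1)$, so $k>n$. Choose a determined slope $a\notin\{a_1,\dots,a_n\}$. The map $m\mapsto y_m-am$ is not injective, so it omits some $b\in F$. Then all guesses fail on $(a,b,b)$.

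\para{Conclusion}
We have shown that $\Pi\le T:=1-1/(2q^2)$. Since $1-e^{-t}\le t$,
\[
K\ \ge\ \frac{d}{\ln(2q^2)}\ \longrightarrow\ \infty\qquad(n\to\infty),
\]
while $\Delta/(\gamma\eb)=3\sqrt2$ for every $n$. \qed

\end{document}
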